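\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Spherical Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circular expectiles minimize a non-convex, asymmetrically weighted chordal loss, and yet they exist and are unique. We determine the weights for which this remains true on the sphere $S^d$. We consider distributions that have a mean direction and no atom at its antipode. The squared chord is multiplied by a positive $C^1$ function $w$ of the direction of the deviation, measured in the stereographic chart. We prove that all these distributions have exactly one expectile if and only if $w-\min w$ is the squared support function of a compact convex set having the origin as an extreme point. This condition is automatic on the circle. For $d\ge2$, it fails for the weights $w(e)=1+u\cdot e$, $0<|u|<1$, of Euclidean geometric expectiles. With these weights, an expectile exists exactly when $|u|$ lies below an explicit threshold, and it is then unique. For $d\ge 2$ and distributions not concentrated on a great circle, the resulting expectile map is a homeomorphism onto the punctured sphere and determines the distribution. For absolutely continuous distributions we also give conditions for consistency and asymptotic normality.
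\end{abstract}

\section{Introduction}

Non-central measures of location for directional data are mostly of quantile type. \cite{LSV} proposed projection quantiles. \cite{KP23} defined spatial quantiles on the sphere by applying the Euclidean quantiles of \cite{Ch} in a stereographic chart centered at the Fr\'echet median.

Expectiles, the asymmetric least squares functionals of \cite{NP}, have several Euclidean multivariate versions. Closest to our subject are the \emph{geometric expectiles} of \cite{HHM}, which belong to the class of spatial $\rho$-quantiles studied by \cite{KP22}. Their existence and uniqueness rest on the convexity of the loss.

\cite{Kl} recently introduced \emph{circular expectiles}. He cuts the circle at the antipode of the mean and charges the squared chord at two different rates, according to the side on which the observation falls. The criterion is not convex. Nevertheless, a case analysis of its derivative shows that it has exactly one minimizer for every distribution with a mean direction and a positive density, however dispersed, and at every level of asymmetry.

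Is this a peculiarity of dimension one? On $S^d$ a deviation has a direction $e\in S^{d-1}$ instead of a sign, and the two rates become a weight function $w(e)$. We measure $e$ in the stereographic chart, a device borrowed from \cite{KP23}, but we keep the chordal loss of the sphere. No moment assumptions are then needed, and a constant weight gives the mean direction.

Our main result, Theorem~\ref{thm:main}, finds all positive $C^1$ weights for which Klar's conclusion holds. They are the functions
\[
w=w_0+h_K^2,
\]
where $w_0>0$ and $h_K$ is the support function of a compact convex set $K$ having the origin as an extreme point. Convexity is needed for uniqueness, and extremality is needed for existence. Every weight on the circle has this form. For $d\ge2$, the non-constant weights of geometric expectiles do not. The corresponding expectiles run into the antipode at a critical level of asymmetry, which we compute in Theorem~\ref{thm:geo}. To our knowledge, expectiles on spheres of dimension $d\ge2$ have not been studied before.

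The two subsections below recall the circular and the Euclidean construction. Section~\ref{sec:main} defines spherical expectiles and classifies the weights. Section~\ref{sec:geo} treats the geometric weights. Section~\ref{sec:emp} deals with the empirical version and closes with possible uses. Two proofs are placed in the appendix.

\subsection{Mean direction and circular expectiles}

Let $X$ be a random point of the unit sphere $S^d\subset\R^{d+1}$, $d\ge1$, with $R=|\Ex X|>0$. Its mean direction $\mu=\Ex X/R$ is the only minimizer of $\nu\mapsto\Ex[1-X\cdot\nu]$ on $S^d$. Here $1-x\cdot\nu=|x-\nu|^2/2$ is half the squared chord.

For $d=1$, assume $P(X=-\mu)=0$ and represent $X$ by its angle $\Theta\in(-\pi,\pi)$ from $\mu$. For $0<\alpha<1$, the circular $\alpha$-expectile of \cite{Kl} is the minimizer of
\begin{equation}\label{eq:klar}
\vartheta\mapsto\Ex\big[(1-\cos(\Theta-\vartheta))\,
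\big(\alpha\mathbf 1_{\{\Theta>\vartheta\}}+(1-\alpha)\mathbf 1_{\{\Theta\le\vartheta\}}\big)\big],
\qquad \vartheta\in(-\pi,\pi).
\end{equation}

\subsection{Geometric expectiles}

For a square integrable random vector $Y$ in $\R^d$ and $|u|<1$, the geometric expectile with index $u$ minimizes $s\mapsto\Ex\Lambda_u(Y-s)$, where
\[
\Lambda_u(y)=|y|\,(|y|+u\cdot y).
\]
The function $\Lambda_u$ is strictly convex on $\R^d$ for $|u|<1$ \citep[Theorem~4.3 of the arXiv version]{HHM}. By passing to the limit, it is convex for $|u|=1$.

\section{Spherical expectiles}\label{sec:main}

We fix $\mu\in S^d$, which is no restriction after a rotation, and identify $\mu^\perp$ with $\R^d$. Let $\cP$ be the class of distributions on $S^d$ with $R>0$, mean direction $\mu$ and no atom at $-\mu$. The stereographic projection $\Pi:S^d\setminus\{-\mu\}\to\R^d$ and its inverse $\zeta$ are
\[
\Pi(x)=\frac{x-(x\cdot\mu)\mu}{1+x\cdot\mu},\qquad
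\zeta(t)=\frac{2t+(1-|t|^2)\mu}{1+|t|^2}.
\]

\begin{definition}
A \emph{weight} is a $C^1$ function $w:S^{d-1}\to(0,\infty)$. For $X$ with distribution in $\cP$, the spherical $w$-expectile set is
\[
\cE_w=\argmin_{\nu\in S^d\setminus\{-\mu\}}g_w(\nu),\qquad
g_w(\nu)=\Ex\left[(1-X\cdot\nu)\,
w\!\left(\frac{\Pi(X)-\Pi(\nu)}{|\Pi(X)-\Pi(\nu)|}\right)\right],
\]
where the integrand is zero on $\{X=\nu\}$. When $\cE_w$ consists of one point, that point is called $\mu_w$.
\end{definition}

\begin{remark}
The circle through $\nu$, $x$ and $-\mu$ is a straight line in the chart. The argument of $w$ is the direction of this line, oriented from $\nu$ to $x$. For $d=1$ we have $\Pi(X)=\tan(\Theta/2)$, and the choice $w(1)=\alpha$, $w(-1)=1-\alpha$ gives exactly \eqref{eq:klar}.
\end{remark}

\subsection{Basic representation}

Put $w_0=\min w$ and
\[
\Lambda(y)=|y|^2w(y/|y|),\qquad H(y)=\Lambda(y)-w_0|y|^2\ge0,
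\]
with $\Lambda(0)=0$. Both functions are $C^1$ on $\R^d$ and positively homogeneous of degree two. We associate with $X$ a random vector $T$ in $\R^d$ whose law is given by
\begin{equation}\label{eq:T}
\Ex f(T)=\frac{\Ex[(1+X\cdot\mu)f(\Pi(X))]}{1+R},\qquad f\ge0\text{ measurable}.
\end{equation}

\begin{proposition}\label{prop:rep}
Formula \eqref{eq:T} is a bijection from $\cP$ onto the laws on $\R^d$ with $\Ex T=0$ and $\Ex|T|^2<1$, and
\[
c:=1-\Ex|T|^2=\frac{2R}{1+R}.
\]
With $\Phi(s)=\Ex H(T-s)$, we have
\begin{equation}\label{eq:r}
\frac{g_w(\zeta(s))}{1+R}=\frac{\Ex\Lambda(T-s)}{1+|s|^2}=w_0+r(s),
\qquad r(s):=\frac{\Phi(s)-w_0c}{1+|s|^2}.
\end{equation}
\end{proposition}

\begin{proof}
For $x=\zeta(t)$ and $\nu=\zeta(s)$, direct calculation gives
\begin{equation}\label{eq:chart}
1+x\cdot\mu=\frac{2}{1+|t|^2},\qquad
1-x\cdot\nu=(1+x\cdot\mu)\,\frac{|t-s|^2}{1+|s|^2}.
\end{equation}
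The case $s=0$ shows that $\Ex|T|^2=(1-R)/(1+R)$. Also $(1+R)\Ex T=\Ex[X-(X\cdot\mu)\mu]=0$.

Conversely, let $\Ex T=0$ and $\Ex|T|^2<1$. Then \eqref{eq:T} is inverted by
\[
\Ex f(X)=\frac{\Ex[(1+|T|^2)f(\zeta(T))]}{1+\Ex|T|^2}.
\]
This law has no atom at $-\mu$, and $\Ex X=\mu\,(1-\Ex|T|^2)/(1+\Ex|T|^2)$, so it lies in $\cP$.

The first equality in \eqref{eq:r} follows from \eqref{eq:chart}, and the second from $\Ex|T-s|^2=1+|s|^2-c$.
\end{proof}

Note that $X$ has an a.e.\ positive density if and only if $T$ has one. Following the standard approach to minimizing a ratio \citep{Di}, we introduce
\begin{equation}\label{eq:Q}
Q_\gamma(s):=(1+|s|^2)(r(s)+\gamma)=\Phi(s)+\gamma(1+|s|^2)-w_0c,\qquad\gamma>0.
\end{equation}
If $H$ is convex, then $Q_\gamma$ is strongly convex, and the sublevel set $\{r\le-\gamma\}=\{Q_\gamma\le0\}$ is convex. This is the convexity hidden in the criterion.

\subsection{Geometric interpretation and an existence criterion}

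Suppose that $H$ is convex. Then $\sqrt H$ is the gauge of the convex set $\{H\le1\}$, so it is sublinear. It is therefore the support function
\[
h_K(y)=\max_{a\in K}a\cdot y
\]
of a unique compact convex set $K$ \citep[Theorem~1.7.1]{Sch}, and $0\in K$ because $h_K\ge0$. Conversely, $h_K^2$ is convex whenever $0\in K$. Let
\[
K_0=\{a\in K:\ -\varepsilon a\in K\text{ for some }\varepsilon>0\}
\]
be the smallest face of $K$ containing the origin. The origin is an extreme point of $K$ if and only if $K_0=\{0\}$. The next result shows that this face decides whether there is a unique expectile.

\begin{proposition}\label{prop:crit}
Assume that $H$ is convex and that the distribution of $X$ is in $\cP$. Put
\[
\rho=\inf_{s\in\R^d}\Ex\,h_{K_0}(T-s)^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item We have $\inf\Phi=\rho$.
\item If $s_0$ is a stationary point of $r$ with $\gamma:=-r(s_0)>0$, then
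\begin{equation}\label{eq:growth}
r(s)-r(s_0)\ge\gamma\,\frac{|s-s_0|^2}{1+|s|^2}\qquad\text{for all }s\in\R^d.
\end{equation}
In particular, $\cE_w=\{\zeta(s_0)\}$.
\item If $\rho<w_0c$, then $\min r<0$ and $\cE_w$ is a singleton. If $\rho>w_0c$, then $\cE_w$ is empty. If $\rho=w_0c$, then $\cE_w=\zeta(\argmin\Phi)$, and this set is empty or infinite.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) \emph{Reduction to the smallest face.}
We use induction on $\dim K$. If $0$ is in the relative interior of $K$, then $K_0=K$ and there is nothing to prove. This includes the case $\dim K=0$.

Otherwise there is a unit vector $n$ with $h_K(n)=0$ and $K\not\subset n^\perp$. The set $K'=K\cap n^\perp$ has smaller dimension than $K$. If $a$ and $-\varepsilon a$ lie in $K$, then $a\cdot n=0$. Hence $K'_0=K_0$. We claim that
\begin{equation}\label{eq:face}
h_{K'}(y)\le h_K(y+\lambda n)\le h_K(y)\quad(\lambda\ge0),\qquad
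\lim_{\lambda\to\infty}h_K(y+\lambda n)=h_{K'}(y).
\end{equation}
The inequalities follow from $K'\subset K$ and from $a\cdot n\le0$ on $K$. For the limit, let $a_\lambda\in K$ attain $h_K(y+\lambda n)\ge0$. Then $0\ge\lambda\,a_\lambda\cdot n\ge-h_K(y)$, so all limit points of $a_\lambda$ lie in $K'$. Since $h_K(y+\lambda n)\le a_\lambda\cdot y$, the claim follows.

By dominated convergence, $\Phi(s-\lambda n)\to\Ex h_{K'}(T-s)^2\le\Phi(s)$ for every $s$. Thus replacing $K$ by $K'$ does not change $\inf\Phi$, and the induction hypothesis applies.

\medskip\noindent
(b) \emph{Quadratic growth.}
By \eqref{eq:Q}, both $Q_\gamma$ and its gradient vanish at $s_0$. Since $Q_\gamma(s)-\gamma|s|^2$ is convex, we get $Q_\gamma(s)\ge\gamma|s-s_0|^2$. This is \eqref{eq:growth}.

\medskip\noindent
(c) \emph{Existence.}
If $\rho<w_0c$, then $r$ takes a negative value by (a). Since $r(s)\ge-w_0c/(1+|s|^2)$, it attains a negative minimum, and (b) applies.

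Now let $\rho\ge w_0c$, so that $r\ge0$. Choose a unit vector $e_0$ with $w(e_0)=w_0$, that is, $h_K(e_0)=0$. Sublinearity gives $\Phi(s-\lambda e_0)\le\Phi(s)$ for $\lambda\ge0$. Hence $r(-\lambda e_0)\to0$ as $\lambda\to\infty$, and $\inf r=0$. The minimizers of $r$ are therefore the solutions of $\Phi(s)=w_0c$. If $\rho>w_0c$ there are none. If $\rho=w_0c$ they are the minimizers of $\Phi$, and each such point $s$ yields a half-line $s-\lambda e_0$ of minimizers.
\end{proof}

\subsection{Existence and uniqueness of the theoretical spherical expectile}

For the converse we need a Euclidean lemma, which is proved in the appendix. It is in the spirit of the Bunt--Motzkin theorem, by which a closed set in $\R^d$ with unique nearest points is convex.

\begin{lemma}\label{lem:convex}
Let $d\ge2$, and let $G\in C^1(\R^d)$ be positively homogeneous of degree two and positive outside the origin. Suppose that $s\mapsto\Ex G(Y-s)$ has at most one minimizer for every square integrable $Y$ with a positive density. Then $G$ is convex.
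\end{lemma}

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $w:S^{d-1}\to(0,\infty)$ be $C^1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cE_w$ is a singleton for every distribution in $\cP$.
\item $\cE_w$ is a singleton for every distribution in $\cP$ with an a.e.\ positive density.
\item $w-\min w=h_K^2$ on $S^{d-1}$ for a compact convex set $K\subset\R^d$ having the origin as an extreme point.
\end{enumerate}
If $H$ is not convex, then some distribution as in (b) has at least two expectiles. If $H$ is convex but (c) fails, then some distribution as in (b) has none.
\end{theorem}

\begin{proof}
Under (c), $H$ is convex and $K_0=\{0\}$. Hence $\rho=0<w_0c$, and Proposition~\ref{prop:crit} gives (a). Clearly (a) implies (b). It remains to prove the last two assertions, which show that (b) implies (c).

\medskip\noindent
\emph{Case 1: $H$ is convex, but the origin is not an extreme point of $K$.}

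There is $a\ne0$ with $\pm a\in K_0$, so $h_{K_0}(y)\ge|a\cdot y|$. Let $T\sim N(0,\theta^2I/d)$ with $0<\theta<1$. By Proposition~\ref{prop:rep}, this law corresponds to a distribution as in (b), with $c=1-\theta^2$. Moreover,
\[
\rho\ge\operatorname{Var}(a\cdot T)=\theta^2|a|^2/d .
\]
For $\theta$ close to one this exceeds $w_0c$, and $\cE_w$ is empty.

\medskip\noindent
\emph{Case 2: $H$ is not convex.}

Then $d\ge2$, because for $d=1$ the function $H$ is a nonnegative multiple of $\max(y,0)^2$ or of $\max(-y,0)^2$. Pointwise limits of convex functions are convex. Hence there is $\gamma\in(0,w_0)$ such that $G(y)=H(y)+\gamma|y|^2$ is not convex.

Lemma~\ref{lem:convex} provides a square integrable $Y$ with a positive density for which $\Ex G(Y-s)$ has two minimizers. By translation and homogeneity we may assume $\Ex Y=0$ and $\Ex|Y|^2=1$. The minimal value $m$ is positive. Put
\[
T=\theta Y,\qquad\theta=\Big(\frac{w_0-\gamma}{m+w_0-\gamma}\Big)^{1/2}\in(0,1).
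\]
Again $T$ corresponds to a distribution as in (b), with $c=1-\theta^2$. By \eqref{eq:Q},
\[
Q_\gamma(s)=\Ex G(T-s)-(w_0-\gamma)c=\theta^2\big(\Ex G(Y-s/\theta)-m\big).
\]
Thus $Q_\gamma$ is nonnegative and has at least two zeros. Equivalently, $r\ge-\gamma$ with equality at two points.
\end{proof}

\begin{example}[The circle]
For $d=1$, the set $K$ is $\{0\}$ or an interval with endpoint $0$. Condition (c) always holds, which explains the existence and uniqueness found by \cite{Kl}.
\end{example}

\begin{example}[Weights that work in every dimension]\label{ex:ball}
For $u\in\R^d$, let
\[
w(e)=1+(|u|+u\cdot e)^2\qquad\text{or}\qquad w(e)=1+\max(u\cdot e,0)^2 .
\]
In the first case $K$ is the ball with center $u$ and radius $|u|$. In the second it is the segment $[0,u]$. Both satisfy (c). For $d=1$, either family runs through all circular expectiles.
\end{example}

\begin{example}[Nearly constant weights]
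Condition (c) is unchanged when $w-\min w$ is multiplied by a positive number. For $d=2$, take $w(\cos\vartheta,\sin\vartheta)=1+\varepsilon\cos3\vartheta$ with $0<\varepsilon<1$. Then $H$ vanishes on three rays whose convex hull is the plane, so $H$ is not convex. Hence, for every such $\varepsilon$, some distribution on $S^2$ with an a.e.\ positive density has at least two expectiles. For small $\varepsilon$ this cannot happen in the plane, since $\Lambda$ has Hessian $2I+O(\varepsilon)$ and is strictly convex.
\end{example}

\section{Geometric spherical expectiles}\label{sec:geo}

We now take $w(e)=1+u\cdot e$ with $|u|<1$, so that $\Lambda=\Lambda_u$, and write $g_u$, $\cE_u$ and $\mu_u$. For $d=1$ this is the circular expectile at level $\alpha=(1+u)/2$. For a unit vector $v\in\mu^\perp$, define
\[
\Delta(v)=\Ex\,\frac{1-(X\cdot\mu)^2-(X\cdot v)^2}{1+X\cdot\mu}\in[0,1-R],
\qquad
\tau(v)=\frac{4R}{4R+\Delta(v)} .
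\]
Since $\tau$ is continuous and positive, the set
\[
\cU=\{\beta v:\ |v|=1,\ 0\le\beta<\tau(v)\}
\]
is an open star-shaped subset of the unit ball. We have $\tau(v)=1$ if and only if $X$ is concentrated on the great circle through $\mu$ and $v$.

\begin{theorem}\label{thm:geo}
Let the distribution of $X$ be in $\cP$, and let $|u|<1$.
\begin{enumerate}[label=(\alph*)]
\item The set $\cE_u$ is a singleton if $u\in\cU$, and it is empty otherwise.
\end{enumerate}
Assume in addition that $d\ge2$ and that $X$ is not concentrated on a great circle.
\begin{enumerate}[label=(\alph*),resume]
\item If $u\in\cU$, then $\mu_u$ is the only stationary point of $g_u$ on $S^d\setminus\{-\mu\}$. If $u\notin\cU$, there is no stationary point.
\item The map $u\mapsto\mu_u$ is a homeomorphism from $\cU$ onto $S^d\setminus\{-\mu\}$, with inverse given by \eqref{eq:U} below. In particular, $\mu_u\to-\mu$ as $u$ approaches the boundary of $\cU$.
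\item Two distributions satisfying these assumptions coincide if they have the same set $\cU$ and the same map $u\mapsto\mu_u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \emph{Threshold.}
For $u=0$ we have $\cE_u=\{\mu\}$. Let $u=\beta v$ with $|v|=1$ and $0<\beta<1$. Then $w_0=1-\beta$, and $H=\beta\Lambda_v$ is convex with $H(-v)=0$. Write $y=y_1v+y_\perp$ with $y_\perp\perp v$, and put $\ell=|y-\lambda v|$. As $\lambda\to\infty$,
\[
H(y-\lambda v)=\beta\,\ell\,(\ell+y_1-\lambda)
=\frac{\beta\,\ell\,|y_\perp|^2}{\ell+\lambda-y_1}\longrightarrow\frac\beta2\,|y_\perp|^2 .
\]
By \eqref{eq:face} with $n=-v$, the face $K\cap v^\perp$ is the ball in $v^\perp$ with center $0$ and radius $\sqrt{\beta/2}$. This ball is therefore $K_0$. Using $\Ex T=0$ and \eqref{eq:T}, we obtain
\[
\rho=\frac\beta2\,\Ex|T_\perp|^2=\frac{\beta\,\Delta(v)}{2(1+R)},
\qquad w_0c=\frac{2R(1-\beta)}{1+R}.
\]
Hence $\rho-w_0c$ has the sign of $\beta-\tau(v)$, and Proposition~\ref{prop:crit}(c) settles the case $\beta\ne\tau(v)$.

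If $\beta=\tau(v)$, then $\rho>0$, so $T_\perp$ is not a.s.\ constant. The derivative
\[
v\cdot\nabla H(y)=\beta\,|y|\,(1+v\cdot y/|y|)^2
\]
is nonnegative, and it is positive when $y_\perp\ne0$. Therefore $v\cdot\nabla\Phi<0$ everywhere. So $\Phi$ has no minimizer, and $\cE_u$ is empty.

\medskip\noindent
(b) \emph{Stationary points.}
The vector $T$ is not concentrated on a line. Indeed, such a line would pass through $\Ex T=0$ and would correspond to a great circle. For $s\in\R^d$, put $Y=T-s$ and $e=Y/|Y|$, with $e=0$ if $Y=0$. Define
\[
V(s)=\Ex[\,|Y|\,Y],\qquad M(s)=\Ex[\,|Y|\,(I+ee^\top)],\qquad b(s)=2M(s)^{-1}s .
\]
The matrix $M(s)$ is positive definite and continuous in $s$, and the Jacobian of $V$ is $-M$. By \eqref{eq:r},
\[
\frac{g_u(\zeta(s))}{1+R}=1-k_u(s),\qquad
k_u(s)=\frac{c-u\cdot V(s)}{1+|s|^2},\qquad
\nabla k_u(s)=\frac{M(s)u-2k_u(s)s}{1+|s|^2}.
\]
Thus $s$ is stationary if and only if $u=k_u(s)\,b(s)$.

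Since $s=-\Ex[|Y|e]$, the identity $b^\top Mb=2b\cdot s$ can be rearranged to
\[
(1-|b|^2)\,\Ex|Y|=\Ex\big[|Y|\,(1+b\cdot e)^2\big].
\]
This gives $|b|\le1$. Equality would force $e=-b$ a.s.\ on $\{Y\ne0\}$ and put $T$ on a line. Hence $|b|<1$, and
\[
N(s):=1+|s|^2+b(s)\cdot V(s)=c+\Ex\big[|Y|^2(1+b\cdot e)\big]>c .
\]
For $u=k\,b(s)$ with $k\in\R$, the equation $k=k_u(s)$ is equivalent to $kN(s)=c$. Consequently, $s$ is stationary if and only if
\begin{equation}\label{eq:U}
u=U(s):=\frac{c}{N(s)}\,b(s).
\end{equation}
For this index, $|u|<k_u(s)=c/N(s)<1$, and so $r(s)=|u|-k_u(s)<0$. By Proposition~\ref{prop:crit}(b), $\cE_u=\{\zeta(s)\}$, and then $u\in\cU$ by part (a). Since every minimizer is stationary, (b) follows.

\medskip\noindent
(c) \emph{Homeomorphism.}
Put $s_u=\Pi(\mu_u)$. We have just shown that $U$ maps $\R^d$ into $\cU$, that $s_{U(s)}=s$, and that $U(s_u)=u$ for $u\in\cU$. So $U:\R^d\to\cU$ is a continuous bijection. By invariance of domain it is a homeomorphism.

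\medskip\noindent
(d) \emph{Identifiability.}
Mark the quantities of the two distributions by $i=1,2$, and put
\[
W_i(s)=\frac{V_i(s)}{c_i(1+|s|^2)},\qquad
\kappa_i(u)=\max_{s}\Big(\frac1{1+|s|^2}-u\cdot W_i(s)\Big),\quad u\in\cU .
\]
Both maxima are attained at the same point $s_u$. For $u,u'\in\cU$,
\[
-(u'-u)\cdot W_i(s_u)\le\kappa_i(u')-\kappa_i(u)\le-(u'-u)\cdot W_i(s_{u'}).
\]
By (c), $\kappa_i$ is therefore $C^1$ with gradient $-W_i(s_u)$. The difference $D=\kappa_2-\kappa_1$ satisfies
\[
\nabla D(u)=(W_1-W_2)(s_u),\qquad D(u)=u\cdot\nabla D(u).
\]
By the second identity, $D(\lambda u)/\lambda$ is constant in $\lambda\in(0,1]$. Letting $\lambda\downarrow0$ gives $D(u)=u\cdot p$ with $p=\nabla D(0)$. Since $s_u$ runs through all of $\R^d$, we get $W_1-W_2\equiv p$.

For every unit vector $z$, dominated convergence gives $W_i(\lambda z)\to-z/c_i$ as $\lambda\to\infty$. Hence $p=(1/c_2-1/c_1)z$ for all such $z$. This forces $p=0$ and $c_1=c_2$, and so $V_1=V_2$. Taking the divergence, which is $-(d+1)\Ex|T_i-s|$, we find
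\[
\Ex|T_1-s|=\Ex|T_2-s|\qquad\text{for all }s\in\R^d .
\]
For independent $T_1,T_1',T_2,T_2'$ with $T_i'\sim T_i$, it follows that
\[
2\Ex|T_1-T_2|-\Ex|T_1-T_1'|-\Ex|T_2-T_2'|=0 .
\]
For integrable random vectors, this energy distance vanishes only if the two laws agree \citep{SR}. Proposition~\ref{prop:rep} completes the proof.
\end{proof}

\begin{remark}
The equation $M(s)b(s)=2s$ says that $s$ is the Euclidean geometric expectile of $T$ with index $b(s)$. By \eqref{eq:U}, the passage to the sphere keeps the direction of this index and shortens it by the factor $c/N(s)$.
\end{remark}

\begin{example}[Rotational symmetry]
If the distribution is rotationally symmetric about $\mu$, then $\Delta(v)=(1-R)(d-1)/d$. The threshold depends on the distribution only through its mean resultant length:
\[
\tau=\frac{4dR}{4dR+(d-1)(1-R)} .
\]
It equals one on the circle and $8R/(1+7R)$ on $S^2$. The von Mises--Fisher distribution on $S^2$ with concentration one has $R=\coth1-1\approx0.313$, so $\tau\approx0.785$. On the scale $\alpha=(1+|u|)/2$, its geometric expectiles exist only below $\alpha\approx0.892$.
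\end{example}

\section{Empirical spherical expectiles}\label{sec:emp}

Let $X_1,X_2,\ldots$ be iid with an absolutely continuous distribution in $\cP$, and let $\hat\mu_n$ be the sample mean direction. The weight has to be carried from the tangent space at $\mu$ to the one at $\hat\mu_n$. For this purpose, fix any $C^1$ family of rotations $O_m$, defined for $m$ near $\mu$, with $O_m\mu=m$ and $O_\mu=I$. A smooth choice of tangent frames gives such a family.

Almost surely, $\hat\mu_n\to\mu$ and no observation equals $-\hat\mu_n$. Indeed, $X_i=-\hat\mu_n$ implies that the sum $Z$ of the other observations is nonzero and that $X_i=-Z/|Z|$, which has probability zero. So, for large $n$, the empirical distribution $F_n'$ of the points $O_{\hat\mu_n}^{-1}X_i$, $i\le n$, lies in $\cP$. If it has a unique expectile $\zeta(\hat s_n)$, we call
\[
\hat\mu_{n,w}=O_{\hat\mu_n}\zeta(\hat s_n)
\]
the empirical $w$-expectile.

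Write $x^\perp=x-(x\cdot\mu)\mu$, and $m(\xi)=\xi+(1-|\xi|^2)^{1/2}\mu$ for small $\xi\in\mu^\perp$. The identification function is
\[
\psi(s,x)=\nabla_s\,\frac{2\Lambda(t-s)}{(1+|t|^2)(1+|s|^2)},\qquad t=\Pi(x).
\]
By \eqref{eq:chart}, $\Ex\psi(s,X)$ is the gradient of $g_w\circ\zeta$.

\begin{theorem}\label{thm:clt}
Let $X$ have an absolutely continuous distribution in $\cP$. Assume that $H$ is convex and $\rho<w_0c$, and put $s_0=\Pi(\mu_w)$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\hat\mu_{n,w}$ is well defined for all large $n$ and converges to $\mu_w$.
\item Assume further that $w$ is $C^2$ and $\Ex|X+\mu|^{-1}<\infty$. Then the matrices
\[
A=\Ex\,\partial_s\psi(s_0,X),\qquad
B=\Ex\,\partial_\xi\,\psi\big(s_0,O_{m(\xi)}^{-1}X\big)\big|_{\xi=0}
\]
exist, $A$ is positive definite, and
\[
\sqrt n\,(\hat s_n-s_0)=-A^{-1}\frac1{\sqrt n}\sum_{i=1}^n
\Big(\psi(s_0,X_i)+\frac1R\,BX_i^\perp\Big)+o_P(1).
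\]
Consequently, $\sqrt n(\hat\mu_{n,w}-\mu_w)$ has a centered normal limit distribution.
\end{enumerate}
\end{theorem}

The proof is given in the appendix.

\begin{remark}
The conditions on $H$ and $\rho$ hold for all weights satisfying Theorem~\ref{thm:main}(c), and for geometric weights with $u\in\cU$. For $d\ge2$, the moment condition holds whenever the density is bounded near $-\mu$. For $d=1$, it fails if the density is continuous and positive at $-\mu$. In that case the limit theorem of \cite{Kl} involves the value of the density at the antipode. Under the assumptions of (b), the effect of estimating $\mu$ enters instead through the absolutely convergent integral $B$.
\end{remark}

\subsection{Potential applications}

Under the assumptions of Theorem~\ref{thm:geo}(c), formula \eqref{eq:U} gives each direction $\nu\neq-\mu$ an expectile rank $U(\Pi(\nu))$, which can be evaluated without optimization. Since $\tau\ge4R/(1+3R)$, the regions $\{\mu_u:|u|\le\beta\}$ with $0<\beta<4R/(1+3R)$ are nested topological balls around $\mu$. They are spherical counterparts of Klar's interexpectile intervals and may serve to describe dispersion and asymmetry. If all levels of asymmetry are needed, the weights of Example~\ref{ex:ball} are available.

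For computation, suppose that $H$ is convex and $\rho<w_0c$. The function $\gamma\mapsto\min_sQ_\gamma(s)$ is strictly increasing and vanishes at $\gamma=-\min r$, where the minimizer of $Q_\gamma$ is $\Pi(\mu_w)$. The expectile is thus found by a scalar root search over strongly convex problems.

\appendix
\section{Proofs of Lemma~\ref{lem:convex} and Theorem~\ref{thm:clt}}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
\emph{Step 1: prescribing a minimizer.}
Let $Z$ be standard normal in $\R^d$. For $|z|=1$, $p\in(0,1]$ and $\eta\in[0,1]$, put
\[
f_{z,p,\eta}(s)=(1-p)\,\Ex G(\eta Z-s)+p\,\Ex G(z+\eta Z-s).
\]
This function is jointly continuous in all variables, and it tends to infinity with $|s|$, uniformly in the parameters. Hence minimizers exist and lie in a fixed ball, and limits of minimizers along convergent sequences of parameters are minimizers. For $\eta>0$ the minimizer $m(z,p,\eta)$ is unique by assumption, and therefore continuous.

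For $\eta=0$, the origin is never a minimizer, because Euler's identity gives $z\cdot\nabla f_{z,p,0}(0)=-2pG(z)<0$. The only minimizer of $f_{z,1,0}$ is $z$. Fix $p_0\in(0,1)$. By compactness, all sufficiently small $\eta>0$ satisfy
\[
m(z,p,\eta)\ne0\quad\text{and}\quad|m(z,1,\eta)-z|<1
\qquad\text{for }|z|=1,\ p_0\le p\le1 .
\]
The map $z\mapsto m(z,p_0,\eta)/|m(z,p_0,\eta)|$ is then homotopic to the identity of $S^{d-1}$. It has degree one, so it is onto.

Let $y\ne0$. For each small $\eta$ we can thus choose $z$ such that $m(z,p_0,\eta)$ is a positive multiple of $-y$. Let $\eta\downarrow0$ along a suitable subsequence. We obtain a unit vector $z$ such that $f_{z,p_0,0}$ has a minimizer which is a nonnegative, hence positive, multiple of $-y$. Put $\delta=p_0/(1-p_0)$ and rescale, using homogeneity. It follows that for every $\delta>0$ there is $z_\delta\in\R^d$ such that
\[
s=-y\quad\text{minimizes}\quad G(-s)+\delta\,G(z_\delta-s).
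\]

\medskip\noindent
\emph{Step 2: tangent planes.}
Put $b_\delta=\delta(z_\delta+y)$ and substitute $s=-y-a$. Then $a=0$ minimizes
\[
a\mapsto G(y+a)+\delta^{-1}G(b_\delta+\delta a).
\]
In particular, $\nabla G(b_\delta)=-\nabla G(y)$. By Euler's identity, $2G(b_\delta)\le|b_\delta|\,|\nabla G(y)|$, so $b_\delta$ is bounded. Since $\nabla G$ is uniformly continuous on bounded sets, we get for every $a$
\[
G(y+a)-G(y)\ge-\frac{G(b_\delta+\delta a)-G(b_\delta)}{\delta}
\longrightarrow\nabla G(y)\cdot a\qquad(\delta\downarrow0).
\]
For $y=0$ the resulting inequality is trivial. Thus $G$ lies above all its tangent planes and is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(a) \emph{Consistency.}
Almost surely $O_{\hat\mu_n}\to I$, and so $F_n'$ converges weakly to the law of $X$. We work on this event and mark the quantities belonging to $F_n'$ by $n$. For fixed $\nu$, the integrand of $g_w(\nu)$ is bounded, and it is continuous outside $-\mu$. Hence $c_n\to c$, and $r_n\to r$ and $\Phi_n\to\Phi$ pointwise. The functions $\Phi_n$ are convex, so both convergences are locally uniform.

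For large $n$ we have $r_n(s_0)<0$, so $\hat s_n$ is well defined by Proposition~\ref{prop:crit}. Let $\varepsilon>0$. By \eqref{eq:growth}, there is $\gamma>0$ with
\[
r(s_0)<-\gamma<\min_{|s-s_0|=\varepsilon}r(s).
\]
The same inequalities eventually hold for $r_n$. The convex set $\{r_n\le-\gamma\}$ then contains $s_0$ and $\hat s_n$, but no point with $|s-s_0|=\varepsilon$. Therefore $|\hat s_n-s_0|<\varepsilon$, which proves (a).

\medskip\noindent
(b) \emph{A Lipschitz bound.}
Let $s$ range over a bounded neighbourhood of $s_0$, and let $C$ denote constants. We have $|\nabla^j\Lambda(y)|\le C|y|^{2-j}$ for $j=0,1,2$ and $y\ne0$. Hence, for $t\ne s$,
\[
|\psi|\le C,\qquad|\partial_s\psi|\le C,\qquad|\partial_t\psi|\le C/(1+|t|).
\]
The differential of $\Pi$ at $x$ has norm $(1+|t|^2)/2$, and $|x+\mu|=2(1+|t|^2)^{-1/2}$. Thus $|\partial_x\psi|\le C/|x+\mu|$. It follows that
\begin{equation}\label{eq:lip}
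|\psi(s,x')-\psi(s,x)|\le C\,\frac{|x'-x|}{|x+\mu|},\qquad x,x'\ne-\mu .
\end{equation}
If $|x'-x|\le|x+\mu|/2$, this is seen by integrating along the shortest arc from $x$ to $x'$. Otherwise it follows from $|\psi|\le C$.

\medskip\noindent
\emph{Linearization.}
Put $\theta=(\xi,s)$, $\theta_0=(0,s_0)$ and $\phi_\theta(x)=\psi(s,O_{m(\xi)}^{-1}x)$ for $x\ne-m(\xi)$. By \eqref{eq:lip} and the bound on $\partial_s\psi$,
\[
|\phi_\theta(x)-\phi_{\theta_0}(x)|\le C\,|\theta-\theta_0|/|x+\mu|
\]
for $\theta$ near $\theta_0$. For $x\notin\{-\mu,\mu_w\}$, the map $\theta\mapsto\phi_\theta(x)$ has a derivative $\dot\phi(x)$ at $\theta_0$. By the moment condition, $\dot\phi(X)$ is integrable, with expectation $(B,A)$. By dominated convergence, $A$ is the Hessian of $g_w\circ\zeta$ at $s_0$. It is positive definite by \eqref{eq:growth}. Define
\[
\omega_\delta(x)=\sup_{\substack{0<|\theta-\theta_0|<\delta\\ m(\xi)\ne-x}}
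\frac{|\phi_\theta(x)-\phi_{\theta_0}(x)-\dot\phi(x)(\theta-\theta_0)|}{|\theta-\theta_0|}.
\]
Then $\omega_\delta(x)\le C/|x+\mu|$, and $\omega_\delta(X)\to0$ a.s.\ as $\delta\downarrow0$. Hence $\Ex\omega_\delta(X)\to0$.

Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$, and put $\hat\xi_n=\hat\mu_n^\perp$ and $\hat\theta_n=(\hat\xi_n,\hat s_n)$. Almost surely, $\hat\theta_n\to\theta_0$, and $P_n\phi_{\hat\theta_n}=0$ for large $n$ by the first-order condition. Apply the strong law to $\dot\phi$ and to $\omega_{1/j}$, and let $j\to\infty$. This gives
\[
0=P_n\phi_{\theta_0}+B\hat\xi_n+A(\hat s_n-s_0)+o(|\hat\theta_n-\theta_0|)\qquad\text{a.s.}
\]
The vectors $\psi(s_0,X)$ and $X^\perp$ are bounded and centered, and
\[
\hat\xi_n=\frac1{nR}\sum_{i=1}^nX_i^\perp+o_P(n^{-1/2}).
\]
Since $A$ is invertible, we first obtain $\hat s_n-s_0=O_P(n^{-1/2})$ and then the stated expansion. By the central limit theorem, $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically centered normal. The delta method, applied to $(\xi,s)\mapsto O_{m(\xi)}\zeta(s)$, finishes the proof.
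\end{proof}

\end{document}
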